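\documentclass[a4paper]{article}
\usepackage{times,cite}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\T{\mathcal{T}}
\newcommand\norm[1]{\lVert#1\rVert}

\begin{document}
\title{How to see that a discretized control has a non-feasible limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the constraint $u\ge0$ is imposed on the nodal values of
simplicial Lagrange elements of fixed degree, and that the mesh size tends to
zero. D.~Wachsmuth and G.~Wachsmuth showed that all weak $L^2$-limits of
feasible discrete controls are non-negative \emph{if and only if} no reference
basis function has a negative integral. Otherwise, even the discrete solutions
of a Neumann model problem have a non-feasible weak cluster point. This note
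gives a simpler proof. We observe that these discrete solutions have a
uniformly negative mean value on every mesh. Hence, neither a maximum principle
nor any convergence theory for the state equation is needed.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be open and bounded, and let $\norm{\cdot}$ be the norm
of $U:=L^2(\Omega)$. Given $J:U\to\R$, we are interested in approximating
\begin{equation}\label{P}
 \min_{u\in U} J(u)\quad\text{subject to } u\ge0,
\end{equation}
which is supposed to have a global solution $\bar u$. A convenient
discretization fixes a finite element basis and requires non-negative
coefficients. Since basis functions of higher degree change sign, the resulting
controls need not be feasible for \eqref{P}. D.~Wachsmuth and G.~Wachsmuth
\cite{ww} showed that feasibility in the limit is decided by the integrals of
the basis functions over the cells. We reprove both halves of their result,
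Theorems~3.1 and~4.1 of \cite{ww}, under the same numbers.

The sufficiency half is already short in \cite{ww}. We derive it from one
inequality, obtained by freezing a smooth test function on each cell. This
device is not new. It is used for the obstacle problem by Glowinski
\cite[Chapter~II]{glowinski}; see \cite{hrr,mr} for related results on
discretized convex sets.

Our simplification lies in the necessity half, which carries most of the work.
In \cite{ww}, one solves a continuous control problem by the maximum principle,
passes to the limit in the discrete state equation and in the objective, and
finds that the limit is too cheap to be feasible. We keep the example and the
comparison function of \cite{ww}, but replace all of these steps by dropping
two squares from the discrete objective.

\section{Discretization}

We work in the framework of \cite{ww}. For each $n\in\N$, we are given
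\begin{enumerate}[label=\bf(A\arabic*),itemindent=*]
\item\label{A1} a subspace $U_n\subset U$ with a basis
 $\phi_n^1,\dots,\phi_n^{N_n}$,
\item\label{A2} a family $\T_n$ of disjoint open cells $T\subset\Omega$ that
 cover $\Omega$ up to a null set and have diameter at most $h_n$, where
 $h_n\to0$,
\item\label{A3} a discrete objective $J_n:U_n\to\R$.
\end{enumerate}
The discrete problem reads
\begin{equation}\label{Ph}
 \min J_n(u_n)\quad\text{subject to }
 u_n\in U_n^+:=\Bigl\{\sum\nolimits_{i=1}^{N_n}\lambda_i\,\phi_n^i:\
 \lambda_1,\dots,\lambda_{N_n}\ge0\Bigr\},
\end{equation}
and $\bar u_n$ denotes a global solution, which is assumed to exist. Two more
conditions enter only when the optimality of a limit is discussed:
\begin{enumerate}[label=\bf(A\arabic*),itemindent=*,resume]
\item\label{A4} If $u_n\in U_n$ and $u_n\rightharpoonup u$ in $U$, then
 $J(u)\le\liminf_{n\to\infty}J_n(u_n)$.
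\item\label{A5} There are $v_n\in U_n^+$ with
 $\limsup_{n\to\infty}J_n(v_n)\le J(\bar u)$.
\end{enumerate}

We have spelled out two requirements that are used tacitly in \cite{ww}. As
printed there, \ref{A2} asks only for a dense union of cells, and \ref{A5} only
for $v_n\in U_n$. Under either literal reading, Theorem~\ref{suff} would be
false on $\Omega=(0,1)$. For the first, delete a Cantor set $C$ of positive
measure from the cells of uniform grids, and take the single basis function
$-\chi_C$ and $J=J_n=0$. For the second, take the basis $\{1,x\}$ and
$J(u)=J_n(u)=\norm{u-(1-x)}^2$. Then $\bar u=1-x\in U_n$, whereas
$\bar u_n=1/2$ for all $n$.

\section{Feasibility and optimality of weak limits}

We begin with the sufficient condition, which applies to arbitrary bases.

\begin{theorem}\label{suff}
Suppose that \ref{A1} and \ref{A2} hold and that
\[
 \int_T\phi_n^i\ge0\qquad\forall n\in\N,\ T\in\T_n,\ i=1,\dots,N_n.
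\]
If $u_n\in U_n^+$ and $u_n\rightharpoonup u$ in $U$ along a subsequence, then
$u\ge0$. If \ref{A3}--\ref{A5} hold as well and $\bar u_n\rightharpoonup u$ in
$U$, then $u$ is a global solution of \eqref{P}.
\end{theorem}

\begin{proof}
Let $0\le\varphi\in C_c^\infty(\R^d)$ have Lipschitz constant $L$. Since
$\int_Tu_n\ge0$ and $\inf_T\varphi\ge0$ for every cell,
\[
 \int_\Omega u_n\,\varphi
 \ \ge\ \sum_{T\in\T_n}\int_T u_n\,\bigl(\varphi-\inf\nolimits_T\varphi\bigr)
 \ \ge\ -L\,h_n\,\norm{u_n}_{L^1(\Omega)}.
\]
Weakly convergent sequences are bounded, so $\int_\Omega u\,\varphi\ge0$. In
particular, the mollifications of $u$ (extended by zero) are non-negative, and
therefore $u\ge0$.

If $\bar u_n\rightharpoonup u$, then $u$ is thus feasible, and it is optimal
because
\[
 J(u)\le\liminf_{n\to\infty}J_n(\bar u_n)
 \le\limsup_{n\to\infty}J_n(v_n)\le J(\bar u).\qedhere
\]
\end{proof}

\section{Discrete solutions with negative mean value}

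Now let $\Omega$ be a bounded polyhedral domain and $\alpha>0$. The example of
\cite{ww} is
\[
 \min\ \norm{y+1}^2+\alpha\,\norm{u}^2
\]
over $(y,u)\in H^1(\Omega)\times U$, subject to $u\ge0$ and
\[
 \int_\Omega\nabla y\cdot\nabla z+y\,z=\int_\Omega u\,z
 \qquad\forall z\in H^1(\Omega).
\]

Let $\T_n$ be a simplicial mesh of $\Omega$, and let $U_n$ be the space of
continuous or discontinuous Lagrange elements of degree $k\ge1$ with its nodal
basis. As usual, the mesh is conforming in the continuous case, and the nodes
of a simplex are the points whose barycentric coordinates are multiples of
$1/k$. We write $\hat\psi_1,\dots,\hat\psi_m$ for the nodal basis on the
reference simplex $\hat T$.

The discrete state may be given by any linear map $y_n:U_n\to U$ with
\begin{equation}\label{state}
 \int_\Omega y_n(v)=\int_\Omega v
 \quad\text{and}\quad
 \norm{y_n(v)}\le\norm{v}\qquad\forall v\in U_n.
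\end{equation}
Both properties are also used in \cite{ww}. They hold for the Galerkin solution
in any finite dimensional subspace of $H^1(\Omega)$ containing the constants,
as the test functions $z=1$ and $z=y_n(v)$ show. The objective
\[
 J_n(v):=\norm{y_n(v)+1}^2+\alpha\,\norm{v}^2
\]
is a strictly convex, coercive quadratic function, so \eqref{Ph} has exactly
one solution $\bar u_n$.

\begin{theorem}\label{nec}
In this setting, suppose that $\int_{\hat T}\hat\psi_j<0$ for at least one $j$.
Then there is $c>0$, depending only on $d$, $k$ and $\alpha$, such that
\[
 \int_\Omega\bar u_n\le-c\,|\Omega|\qquad\forall n\in\N.
\]
The sequence $\{\bar u_n\}_{n\in\N}$ has a weakly convergent subsequence in
$U$, and the limit $u$ of every such subsequence violates $u\ge0$.
\end{theorem}

\begin{proof}
Let $\hat w$ be $t$ times the sum of those $\hat\psi_j$ whose integral is
negative. We fix $t>0$ so small that the mean value of
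$2\,\hat w+(1+\alpha)\,\hat w^2$ over $\hat T$ is a negative number $-2c$.

Let $w_n$ be the affine copy of $\hat w$ on each cell. Permuting the vertices
of $\hat T$ permutes the $\hat\psi_j$ and preserves integrals, so $\hat w$ is a
symmetric function of the barycentric coordinates. Hence, the copies agree on
common faces. The nodal values of $w_n$ are $0$ or $t$, so $w_n\in U_n^+$.

By the first property in \eqref{state},
\[
 J_n(v)-|\Omega|=2\int_\Omega v+\norm{y_n(v)}^2+\alpha\,\norm{v}^2
 \qquad\forall v\in U_n.
\]
We drop the two squares for $v=\bar u_n$ and bound them by \eqref{state} for
$v=w_n$. As affine maps preserve mean values, this gives
\begin{equation}\label{chain}
\begin{aligned}
 2\int_\Omega\bar u_n
 &\le J_n(\bar u_n)-|\Omega|
 \le J_n(w_n)-|\Omega|\\
 &\le\int_\Omega\bigl(2\,w_n+(1+\alpha)\,w_n^2\bigr)
 =-2c\,|\Omega|.
\end{aligned}
\end{equation}
Finally, $\alpha\,\norm{\bar u_n}^2\le J_n(\bar u_n)\le|\Omega|$, so weakly
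convergent subsequences exist. Each of their limits satisfies
$\int_\Omega u\le-c\,|\Omega|<0$.
\end{proof}

The two theorems give the equivalence stated in the abstract. On a cell, every
Lagrange basis function is zero or an affine copy of some $\hat\psi_j$. Thus,
if $h_n\to0$ and all $\hat\psi_j$ have non-negative integrals,
Theorem~\ref{suff} shows that all weak limits of feasible discrete controls are
feasible. If one of the integrals is negative, Theorem~\ref{nec} provides a
limit that is not.

For instance, the quadratic basis function of a vertex with barycentric
coordinate $\lambda$ is $2\lambda^2-\lambda$. Its mean value is
\[
 \frac{4}{(d+1)(d+2)}-\frac1{d+1}=\frac{2-d}{(d+1)(d+2)},
\]
so Theorem~\ref{nec} applies to $P^2$ elements whenever $d\ge3$. The case $d=3$
is among those listed in \cite{ww}.

We close by comparing the two proofs of Theorem~\ref{nec}. The upper bound for
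$J_n(\bar u_n)$ in \eqref{chain} is a condensed form of the one in \cite{ww}.
The new step is the first inequality in \eqref{chain}, which bounds the control
itself. Because of it, we do not need the solution of the continuous problem,
the maximum principle, the convergence of the discrete states, the
identification of their limit, or the verification of \ref{A4} and \ref{A5}.
The proof does not even use $h_n\to0$, and it exhibits the violation on each
single mesh. It does rely on the conservation of the integral in \eqref{state},
so it does not cover the variant with Dirichlet boundary conditions that is
mentioned without proof at the end of \cite{ww}.

\end{document}
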